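# Token bucket control of disturbed linear systems at the minimal transmission rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A token bucket limits both the average rate and the bursts of a control loop's traffic. Existing robust schemes for such networks give sufficient conditions for constraint satisfaction, but do not reveal how much the limit on bursts costs. We determine this cost for stabilizable discrete-time linear plants with bounded disturbances and compact convex constraints that have the origin in their interior. Suppose that some state-feedback controller satisfies the constraints at long-run transmission rate $r$. We prove that, for disturbances scaled by $1-\delta$, another controller does so under an initially full bucket with the *same* rate $r$ and a depth of at most $n+2+\frac{4\tau}{\sigma}\ln(1+\frac{\sigma}{\delta})$ packets. Here $n$ is the order of the loop, $\tau$ is a recovery time, and $\sigma$ is the relative constraint slack achievable with unrestricted communication. For small $\sigma,\delta$ and large $\tau$, this bound is tight in the worst case, up to a factor depending only on $r\in(0,1)$. The result fails for $\delta=0$, and it fails for window-based traffic specifications. We also give a rollout scheme which, at any rate above the minimal one and with the same kind of margin, approaches the best worst-case average of a convex cost. A similar depth bound holds for output feedback, given a known initial state and a suitable observer.

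## I. Introduction

When control loops share a network, each is commonly assigned a traffic specification (TS) which its transmissions must obey. Two types are prevalent in the control literature. A window-based TS grants a fixed number of packets in each of a sequence of disjoint windows [5], [6]. A token bucket TS grants packets at a constant rate and lets the loop save unused ones up to a given depth [3], [4]. Both demand more than a bound on the average rate. A controller that is economical in the long run may stay silent for a long time and then need a long burst. Under hard constraints, refusing a single packet of that burst can be fatal.

Wildhagen and Allgöwer [1] combined rollout control [5] with tube MPC [13] to guarantee constraint satisfaction under either TS despite bounded disturbances. Their scheme needs a tube that tolerates every hold time from $1$ to $H$, where $H$ is at least the reciprocal of the token rate. In [2], they extended it to output feedback and more capable actuators. Schutz, Vallon and Borrelli [7] switch safely between several hold lengths, passing through single-step holds where necessary. These are sufficient designs. When one of them is infeasible, it remains unknown whether the cause is the bandwidth, the form of the TS, or the design.

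Optimal long-run rates have been approached through games. Gleizer, Madnani and Mazo [8] solve mean-payoff games on finite abstractions of undisturbed loops, without a TS. On finite graphs, a mean-payoff objective can be turned into an energy objective, with a capacity bounded in terms of the number of vertices [9], [10]. Running costs at large capacity are studied for finite systems in [11]. These bounds say little about a plant with a continuous state, since a grid of mesh $\delta$ in dimension $n$ has on the order of $\delta^{-n}$ points.

In this paper, we consider the architecture of [1] with compact convex constraints. We compare token bucket control with all deterministic causal controllers that are limited only in their long-run rate. Our main contribution is to show that, once the disturbance set is scaled by $1-\delta$, a finite bucket needs no additional rate. If unrestricted communication leaves some slack in the constraints, the required depth is $O(\log(1/\delta))$.

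The proof has three steps. First, we show that an optimal controller, started in a suitable state, is never ahead of its average budget. Second, we use convexity to *restart* this controller safely while the disturbance continues to act. Third, we restart whenever the bucket is full, so that tokens are discarded only when they are no longer needed. We then show that the depth bound is tight in the worst case and that no window-based TS has the same property. We also treat performance, several loops and output feedback.

Section II gives the setup and Section III constructs the restart. The control schemes are stated in Section IV and their guarantees in Section V. Section VI contains the lower bounds, and Section VII concludes.

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$. As in [1], a $\mathcal C$ set is a compact convex set that contains the origin.

## II. Setup

Consider the system

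$$x(k+1)=Ax(k)+Bv(k)+w(k),\qquad v(k)=0\ \text{ if }\gamma(k)=0, \tag{1}$$

with state $x(k)\in\mathbb R^n$, transmission decision $\gamma(k)\in\{0,1\}$ and disturbance $w(k)\in\mathbb W$. The constraint is $(x(k),v(k))\in\mathbb Z$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $\mathbb W$ and $\mathbb Z$ are $\mathcal C$ sets, and the origin is an interior point of $\mathbb Z$.

The loop of [1] consists of a plant $x_p^+=A_px_p+B_pu_p+w_p$ and a zero-order hold (ZOH) actuator which stores the last input $u_s$. It takes the form (1) with $x=(x_p,u_s)$, $v=u_p-u_s$ and

$$A=\begin{bmatrix}A_p&B_p\\0&I\end{bmatrix},\quad B=\begin{bmatrix}B_p\\I\end{bmatrix},\quad \mathbb Z=\{(x,v):x_p\in\mathbb X_p,\ u_s\in\mathbb U_p,\ u_s+v\in\mathbb U_p\}.$$

Assumption 1 then holds if $(A_p,B_p)$ is stabilizable, $w_p$ ranges over a $\mathcal C$ set, and $\mathbb X_p,\mathbb U_p$ are $\mathcal C$ sets with the origin in their interior.

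A *controller* $\pi$ selects $(v(k),\gamma(k))$ as an arbitrary function of $x(0),\dots,x(k)$. Equivalently, it is a function of $x(0)$ and the past disturbances. A pair $(x(0),\pi)$ is *safe* if the constraint holds at all times for all disturbances in $\mathbb W$. Let $\mathbb X_\infty$ be the set of initial states of safe pairs. This is the maximal robust control invariant set under unrestricted communication.

**Assumption 2.** For some *slack* $\sigma\in[0,1)$, there is a pair that keeps $(x,v)$ in $(1-\sigma)\mathbb Z$ for all disturbances in $\mathbb W$.

This pair may transmit at every step. For $\sigma=0$, the assumption only says that $\mathbb X_\infty\neq\emptyset$.

Write $\Gamma(l,k)=\sum_{i=l}^{k-1}\gamma(i)$. Our benchmark is the *minimal rate*

$$r^*=\inf_{\text{safe pairs}}\ \sup_{w(\cdot)}\ \liminf_{k\to\infty}\frac{\Gamma(0,k)}{k},$$

which places no restriction on bursts.

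A token bucket with rate $r\le 1$ and depth $b$, both measured in packets, evolves as

$$\beta(k+1)=\min\{\beta(k)+r-\gamma(k),\,b\},\qquad\beta(0)=b,$$

and the TS requires $\beta(k)\ge0$ for all $k$. This is the model of [1] after division by the cost of a transmission. As there, packets that obey the TS arrive without loss or delay. By induction,

$$b-\beta(k)=\max_{l\in\mathbb I_{[0,k]}}\big[\Gamma(l,k)-r(k-l)\big]. \tag{2}$$

Hence the TS holds exactly when any $t$ consecutive steps contain at most $rt+b$ transmissions.

## III. Restarting a controller

We first identify the point at which to restart. Let $N(T)$ be the minimum, over all safe pairs, of the worst-case value of $\Gamma(0,T)$.

**Lemma 1.** Under Assumptions 1 and 2, $r^*=\sup_{T\ge1}N(T)/T$. Moreover, there is a safe pair $(x^\circ,\pi^\circ)$ for which

$$\Gamma(0,k)\le r^*k\quad\text{for all }k\text{ and all disturbances in }\mathbb W. \tag{3}$$

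The proof is given in Appendix A. Inequality (3) concerns only intervals that begin at time $0$. The controller $\pi^\circ$ may still save arbitrarily many tokens and spend them later, which no finite bucket allows.

Next, fix a gain $K$ such that $A_K=A+BK$ is Schur and

$$KA_K^n=0. \tag{4}$$

To obtain one, choose coordinates in which $A=\operatorname{diag}(A_s,A_u)$, where $A_u$ carries the eigenvalues of modulus at least one. The corresponding pair $(A_u,B_u)$ is controllable. Take $K=[0\ \ K_u]$ with $A_u+B_uK_u$ nilpotent.

Let $\|z\|=\min\{t\ge0:z\in t\mathbb Z\}$, which is subadditive and positively homogeneous. Let $\mathbb D$ be the set of differences of two points in the projection of $\mathbb Z$ onto the state space. We call $\tau\ge1$ a *recovery time* if

$$\sum_{j\ge0}a_j\exp(j/\tau)\le\tau,\qquad a_j=\max_{d\in\mathbb D}\big\|(A_K^jd,\,KA_K^jd)\big\|. \tag{5}$$

Since $a_j$ decays exponentially, every large $\tau$ qualifies. Condition (5) involves neither $\mathbb W$ nor the network.

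For a margin $\delta\in(0,1)$, define

$$\Lambda=\frac1\sigma\ln\Big(1+\frac\sigma\delta\Big),\qquad L=\lceil2\tau\Lambda\rceil,\qquad R=2L+n,$$

and the weights

$$\theta_i=\frac\delta\sigma\Big[\Big(1+\frac\sigma\delta\Big)^{i/L}-1\Big],\qquad i\in\mathbb I_{[0,L]}.$$

For $\sigma=0$, we use the limits $\Lambda=1/\delta$ and $\theta_i=i/L$. In both cases, $\theta_0=0$ and $\theta_L=1$.

Suppose that the real disturbance lies in $(1-\delta)\mathbb W$. The controller reconstructs it with one step of delay and simulates two copies of (1), both driven by $\bar w=w/(1-\delta)\in\mathbb W$:

- The *working copy* $(\bar x,\bar v,\bar\gamma)$ runs a safe pair and starts at $\bar x(0)=x(0)/(1-\delta)$.
- The *backup copy* $(\tilde x,\tilde v)$ runs the pair of Assumption 2.

Given a weight $\theta(k)$, the input applied to the real system is

$$v=(1-\delta)\big[(1-\theta)\bar v+\theta\tilde v+Ke\big],\qquad e=\frac{x}{1-\delta}-(1-\theta)\bar x-\theta\tilde x. \tag{6}$$

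Convex combinations of safe trajectories are a classical device of interpolation-based control [12]. The point here is the speed at which $\theta$ moves, which is proportional to the slack currently available.

**Lemma 2.** Let Assumptions 1 and 2 hold. Let $\theta(k)=\theta_{i(k)}$, where $i(0)=0$ and $|i(k+1)-i(k)|\le1$. Whenever $\theta(k)=1$, the state and controller of the working copy may be replaced by any safe pair. Then, for all $k$,

$$\|(e(k),Ke(k))\|\le\delta+\sigma\theta(k)\qquad\text{and}\qquad(x(k),v(k))\in\mathbb Z.$$

Furthermore, $e(k+1)=A_Ke(k)$ whenever $\theta(k+1)=\theta(k)$.

The proof is given in Appendix B.

## IV. Control schemes

A *restart* that begins at time $k_0$ occupies the $R$ steps $\mathbb I_{[k_0,k_0+R-1]}$, and a packet is sent in each of them. The index $i$ rises from $0$ to $L$ during the first $L$ steps. At time $k_0+L$, a new safe pair is *installed* in the working copy. The index then falls, reaches $0$ at time $k_0+2L$, and stays there.

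Outside restarts, $\theta=0$, and $Ke=0$ by (4) and Lemma 2. Then (6) reduces to $v=(1-\delta)\bar v$, so the choice $\gamma=\bar\gamma$ is consistent with (1).

**Algorithm 1 (Restart on a full bucket).**

0. Given $x(0)\in(1-\delta)\mathbb X_\infty$, initialize both copies as in Section III and set $k=0$.
1. If $\beta(k)=b$ and no restart is in progress, begin a restart that installs $(x^\circ,\pi^\circ)$.
2. Apply (6), with $\gamma(k)=1$ during a restart and $\gamma(k)=\bar\gamma(k)$ otherwise.
3. Measure $x(k+1)$, update the copies, increase $k$ and return to step 1.

To account for performance as well, let $\ell:\mathbb Z\to[0,1]$ be a continuous convex stage cost. The quadratic cost of [1] is of this type after scaling. For a horizon $T$ and a token price $\lambda\ge0$, consider

$$V(\lambda)=\min_{\text{safe pairs}}\ \sup_{w(\cdot)}\ \sum_{k=0}^{T-1}\big[\ell(x(k),v(k))+\lambda\gamma(k)\big]. \tag{7}$$

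This is a finite-horizon min–max problem with a free initial state and terminal region $\mathbb X_\infty$. Appendix A shows that the minimum is attained.

**Algorithm 2 (Rollout with priced tokens).** Given $r>r^*$, set

$$\Delta=r-r^*,\qquad T=\lceil\sqrt{Rb}\,\rceil,\qquad \eta=\frac{4}{\Delta b}.$$

Run Algorithm 1 with step 1 replaced by the following rule. At each time $jT$, $j\ge0$, begin a restart that installs a minimizer of (7) for the price $\lambda_j=\eta\,(b-\beta(jT))$.

The pricing rule is that of the drift-plus-penalty method for queueing systems [14]. Restarts make it applicable here, because they decouple consecutive cycles.

## V. Constraint satisfaction and performance

**Theorem 1 (A finite bucket attains the minimal rate).** Suppose that Assumptions 1 and 2 hold, $\delta\in(0,1)$, $r\in[r^*,1]$ and

$$b\ \ge\ R=n+2\lceil2\tau\Lambda\rceil .$$

Then, for every $x(0)\in(1-\delta)\mathbb X_\infty$ and all disturbances in $(1-\delta)\mathbb W$, Algorithm 1 satisfies the constraint and the token bucket TS at all times.

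**Theorem 2 (Performance).** Suppose that Assumptions 1 and 2 hold, $\delta\in(0,1)$, $r\in(r^*,1]$ and $b\ge64R/(r-r^*)^2$. Let $J^*(r)$ be the infimum of

$$\sup_{w(\cdot)}\ \limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\ell(x(k),v(k))$$

over all safe pairs with $\limsup_t\Gamma(0,t)/t\le r$ for all disturbances in $\mathbb W$. Then, for every $x(0)\in(1-\delta)\mathbb X_\infty$ and all disturbances in $(1-\delta)\mathbb W$, Algorithm 2 satisfies the constraint and the token bucket TS, and

$$\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\ell(x(k),v(k))\ \le\ J^*(r)+\delta+\frac{12}{r-r^*}\sqrt{\frac Rb}.$$

The proofs are given in Appendices C and D.

**Remark 1.** For $\sigma>0$ and $b>n+2$, Theorem 1 applies with

$$\delta=\frac{\sigma}{\exp\big(\sigma(b-n-2)/(4\tau)\big)-1},$$

provided this number is below one. The loss in tolerable disturbance therefore decays exponentially in the depth, even at $r=r^*$. The same holds for the loss in admissible initial states, relative to an unrestricted network.

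**Remark 2.** The pairs $(x,\beta)$ that are reachable under Algorithm 1 form a robust control invariant set. Hence the conclusion of Theorem 1 can also be achieved by a static feedback of $(x,\beta)$.

Theorem 1 also justifies assigning bandwidth to the loops in advance.

**Corollary 1 (Several loops).** Consider finitely many systems (1) with separate constraints and independently chosen disturbances, each satisfying Assumptions 1 and 2. Each packet serves one loop. Suppose that a central controller with access to all states keeps all loops safe, at a total long-run rate of at most $r$ for all disturbances. Then $\sum_i r_i^*\le r$. Consequently, with margin $\delta$, local controllers with fixed buckets $(r_i^*,R_i)$ keep all loops safe without more total bandwidth.

The proof is given in Appendix C. The statement concerns average bandwidth and does not address simultaneous access to the medium.

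### A. Results for output feedback

Now suppose that the controller knows $x(0)$ but measures only $y=Cx+\nu$, where the noise $\nu$ lies in a $\mathcal C$ set $\mathbb V$. In this subsection, safe pairs, $\mathbb X_\infty$, $r^*$ and Assumption 2 refer to such controllers.

**Assumption 3.** There are a gain $G$ and a number $\kappa>1$ such that the solution of $\varepsilon^+=(A-GC)\varepsilon+w-G\nu$, $\varepsilon(0)=0$, remains in $\kappa\mathbb W$ for all sequences $(w,\nu)$ in $\mathbb W\times\mathbb V$.

For a ZOH loop, this holds if the plant is detectable and its disturbance set has the origin in its interior. One takes a stable observer for $x_p$, while the error in $u_s$ stays zero.

**Theorem 3 (Output feedback).** Suppose that Assumptions 1–3 hold, $\delta\in(0,1)$, $r\in[r^*,1]$ and $b\ge R+\lceil\kappa\ln(1/\delta)\rceil$. Then, for every known $x(0)\in(1-\delta)\mathbb X_\infty$, some output-feedback controller satisfies the constraint and the token bucket TS for all sequences $(w,\nu)$ in $(1-\delta)^2(\mathbb W\times\mathbb V)$.

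The proof is given in Appendix E.

## VI. Examples and lower bounds

The examples in this section have the form considered in [1]. They use state measurements, a Schur stable plant, a ZOH actuator, and boxes as constraint and disturbance sets. The lower bounds hold for every controller and every initial state.

**Theorem 4 (The depth bound is tight).** For each $r\in(0,1)$ there is a constant $c>0$ with the following property. For all $\tau\ge1/c$, $\sigma\in[0,c]$ and $\delta\in(0,c]$, there is a two-input plant of fixed order, with recovery time $\tau$, slack $\sigma$ and $r^*\le r/2$, for which safety for $(1-\delta)\mathbb W$ under a bucket of rate $r$ requires

$$b\ge c\,\tau\Lambda .$$

If $\sigma>0$, the same plant serves for all $\delta\le\min\{c,\sigma/12\}$. For that plant, no bucket of finite depth and rate below one permits safety for $\mathbb W$ itself.

Thus the dependence of Theorem 1 on $\tau$, $\sigma$ and $\delta$ cannot be improved in general, even at twice the minimal rate. The margin cannot be dropped either.

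**Remark 3.** For this plant, a disturbance in $(1-\delta)\mathbb W$ can force a transmission at any prescribed, sufficiently late time (Appendix F). Every safe periodic schedule therefore has rate one. In particular, no tube of [1] with $H\ge2$ fits into the constraints, whereas Theorem 1 applies at the arbitrarily small rate $r$.

The sufficient conditions of [1] apply to both types of TS alike. The next result shows that the two types nevertheless differ in what they can achieve.

**Theorem 5 (Windows do not attain the minimal rate).** There is a single-input plant that can be kept safe for $\mathbb W$ under a token bucket with $r=1/2$ and $b=2$, and for which the following holds. For every window length $M$, safety under a window-based TS requires at least $\lfloor M/2\rfloor+1$ packets per window, even if the disturbance is confined to $\frac9{10}\mathbb W$.

The proofs of Theorems 4 and 5 are given in Appendix F.

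## VII. Summary and outlook

For stabilizable linear plants with compact convex constraints, a token bucket achieves the minimal long-run transmission rate up to an arbitrarily small disturbance margin. The worst-case depth needed is of order $\frac\tau\sigma\ln(1+\frac\sigma\delta)$. Window-based specifications do not share this property. At any higher rate, a rollout scheme with priced tokens also approaches the best worst-case performance.

We make no claim of computational efficiency, since the constructions rely on $\mathbb X_\infty$ and on optimization over feedback policies. Tractable approximations are a natural next step. It also remains open whether the exponent $1/2$ in Theorem 2 is sharp, and how the results change under packet loss.

## Appendix

### A. Proof of Lemma 1

The argument is a compactness version of the link between mean-payoff and energy games [9]. It uses two facts.

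*Tails.* After any finite disturbance sequence, the current state and the continuation of the controller of a safe pair again form a safe pair.

*Compactness.* A safe pair assigns a point $(x(k),v(k),\gamma(k))\in\mathbb Z\times\{0,1\}$ to each sequence in $\mathbb W^k$, $k\ge0$, subject to (1). Conversely, each such assignment defines a safe pair. The conditions in (1) are closed in the product topology. By Tychonoff's theorem, the safe pairs thus form a nonempty compact space. The worst-case cost in (7) is a supremum of continuous functions on this space, so its minimum is attained.

Let $r_0=\sup_TN(T)/T$. For any safe pair, the tail property lets us choose the disturbance so that every successive block of $T$ steps contains at least $N(T)$ transmissions. Hence $r^*\ge r_0$.

Let $\mathcal S_j$ be the closed set of safe pairs that satisfy $\Gamma(0,t)\le r_0t$ for all $t\in\mathbb I_{[1,j]}$ and all disturbances. Suppose that $\mathcal S_j$ is empty, and put

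$$\epsilon=\min_{t\in\mathbb I_{[1,j]}}\frac{\lfloor r_0t\rfloor+1}{t}-r_0>0.$$

Then every safe pair can be driven to $\Gamma(0,t)\ge(r_0+\epsilon)t$ for some $t\in\mathbb I_{[1,j]}$. Applying this to successive tails gives $N(T)\ge(r_0+\epsilon)(T-j)$. For large $T$, this contradicts $N(T)\le r_0T$.

The nested closed sets $\mathcal S_j$ are therefore nonempty, and they have a common element $(x^\circ,\pi^\circ)$. This pair shows that $r^*\le r_0$, and it satisfies (3). ∎

### B. Proof of Lemma 2

Both copies are driven by $\bar w$, so (1) and (6) give

$$\frac{x(k+1)}{1-\delta}=(1-\theta(k))\bar x(k+1)+\theta(k)\tilde x(k+1)+A_Ke(k).$$

Here $\bar x(k+1)$ is taken before a possible replacement. A replacement does not change $e$, because it occurs when $\bar x$ has weight zero. Thus $e(0)=0$ and

$$e(k+1)=A_Ke(k)+\big(\theta(k+1)-\theta(k)\big)d(k+1),\qquad d=\bar x-\tilde x\in\mathbb D. \tag{8}$$

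This proves the last claim. Since $\mathbb D=-\mathbb D$, it also yields

$$\|(e(k),Ke(k))\|\le\sum_{j=0}^{k-1}a_j\,|\theta(k-j)-\theta(k-j-1)|. \tag{9}$$

If $\sigma=0$, the right-hand side is at most $\tau/L\le\delta$.

If $\sigma>0$, put $\rho=(1+\sigma/\delta)^{1/L}$ and $p(k)=\delta+\sigma\theta(k)=\delta\rho^{i(k)}$. The index moves by at most one per step, so

$$|\theta(k-j)-\theta(k-j-1)|\le\frac{\rho-1}{\sigma}\,p(k-j)\le\frac{\rho-1}{\sigma}\,\rho^jp(k).$$

The choice of $L$ gives $\ln\rho\le\sigma/(2\tau)\le1/2$. Hence $\rho\le\exp(1/\tau)$ and $\rho-1\le\sigma/\tau$. By (5), the right-hand side of (9) is at most $p(k)$.

In both cases, (6) now implies

$$\|(x,v)\|\le(1-\delta)\big[(1-\theta)+\theta(1-\sigma)+\delta+\sigma\theta\big]=1-\delta^2\le1.\qquad∎$$

### C. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Constraint satisfaction follows from Lemma 2. The first restart begins at time $0$. Let $k_0$ be the beginning of any restart, and let $k_1\le\infty$ be the beginning of the next.

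For $k\in\mathbb I_{[k_0,k_0+R]}$, we have $\beta(k)=b-(1-r)(k-k_0)\ge b-R\ge0$.

For $k_0+R<k<k_1$, the bucket is not full, so no tokens have been discarded since $k_0$. Since the end of the restart, the real system has transmitted only when the working copy did. That copy has been running $(x^\circ,\pi^\circ)$ since time $k_0+L$, with disturbances in $\mathbb W$. By (3),

$$\beta(k)\ \ge\ b+r(k-k_0)-R-r^*(k-k_0-L)\ \ge\ b-R\ \ge\ 0.$$

If $k_1$ is finite, then $\beta(k_1)=b$ and the argument repeats. ∎

*Corollary 1.* Consider one loop. Call $(v,\gamma)$ admissible at $x\in\mathbb X_\infty$ if $(x,v)\in\mathbb Z$, if $v=0$ when $\gamma=0$, and if $Ax+Bv+w\in\mathbb X_\infty$ for all $w\in\mathbb W$. Define the integer-valued functions $F_0=0$ and

$$F_{t+1}(x)=\min_{(v,\gamma)\text{ admissible}}\ \max_{w\in\mathbb W}\ \big[\gamma+F_t(Ax+Bv+w)\big].$$

The minimizers, followed by arbitrary admissible moves, define a safe pair. Hence $F_T\ge N(T)$ on $\mathbb X_\infty$. Choosing maximizing disturbances thus forces at least $N(T)$ transmissions in $T$ steps against any admissible moves.

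The central controller makes admissible moves in every loop. Indeed, freezing the other loops' future disturbances at zero turns it into a safe controller for the remaining loop. We may therefore use the maximizing disturbances in all loops at once, with block length $T_i$ in loop $i$. This gives $\sum_iN_i(T_i)/T_i\le r$. Lemma 1 and Theorem 1 complete the proof. ∎

### D. Proof of Theorem 2

Constraint satisfaction again follows from Lemma 2. We claim that, for all $\lambda\ge0$,

$$V(\lambda)\le T(1+\lambda r^*)\qquad\text{and}\qquad V(\lambda)\le T\big(J^*(r)+\lambda r\big). \tag{10}$$

The first inequality follows by using $(x^\circ,\pi^\circ)$ in (7). For the second, take a pair from the definition of $J^*(r)$, with worst-case average cost $J$, and let $\epsilon>0$. By the tail property, some disturbance makes the sum of $\ell+\lambda\gamma$ at least $V(\lambda)-\epsilon$ in every successive block of $T$ steps. Hence $V(\lambda)-\epsilon\le T(J+\lambda r)$, which proves (10).

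The hypothesis on $b$ gives

$$8R/\Delta\le T\le2\sqrt{Rb}\le b/4 .$$

In particular, restarts do not overlap. For the cycle $\mathbb I_{[jT,(j+1)T-1]}$, let $M_j$ be the real number of transmissions and $C_j$ the real cost. Let $\bar M_j$ and $\bar C_j$ be those of the working copy, counted from its installation to the end of the cycle.

Outside restarts, Lemma 2 gives $(x,v)=(1-\delta)(\bar x,\bar v)+\delta z$ for some $z\in\mathbb Z$. By convexity, $\ell(x,v)\le\ell(\bar x,\bar v)+\delta$. Therefore

$$M_j\le\bar M_j+R,\qquad C_j\le\bar C_j+\delta T+R,\qquad\bar C_j+\lambda_j\bar M_j\le V(\lambda_j). \tag{11}$$

Put $Q_j=b-\beta(jT)$, so that $\lambda_j=\eta Q_j$. By (2),

$$0\le Q_{j+1}\le\max\{Q_j+M_j-rT,\ T\}. \tag{12}$$

If $Q_j\ge b/2$, then $\lambda_j\ge2/\Delta$. In that case, (10) and (11) give

$$M_j\le r^*T+\Delta T/2+R\le rT.$$

By induction, $Q_j\le b/2+T$ for all $j$. Within a cycle, the bucket level falls by at most $T$. Thus $b-\beta(k)\le b/2+2T\le b$ for all $k$, and the TS holds. We also obtain $\lambda_j\le3/\Delta$, and hence $1+\lambda_j\le4/\Delta$.

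Since $|M_j-rT|\le T$, squaring (12) gives

$$\tfrac\eta2\big(Q_{j+1}^2-Q_j^2\big)\le\lambda_j(M_j-rT)+\eta T^2.$$

Adding $C_j$ and using (10) and (11), we find

$$C_j+\tfrac\eta2\big(Q_{j+1}^2-Q_j^2\big)\le T\big(J^*(r)+\delta\big)+\frac{4R}{\Delta}+\eta T^2.$$

Summation over $j$ shows that the average cost exceeds $J^*(r)+\delta$ by at most

$$\frac{4R}{\Delta T}+\frac{4T}{\Delta b}\le\frac{12}\Delta\sqrt{\frac Rb}.\qquad∎$$

### E. Proof of Theorem 3

Lemma 1 remains valid for output feedback. The tail property is unchanged. In the compactness argument, assignments are now indexed by sequences of $(w,\nu)$. They must give the same $(v(k),\gamma(k))$ for any two sequences that produce the same outputs up to time $k$ in the uncontrolled system started at zero. By linearity, this condition characterizes output feedback, and it is closed.

It remains to simulate the copies without knowing $w$. Equip the real system and both copies with the observer

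$$\hat x^+=A\hat x+Bv+G(y-C\hat x),$$

each initialized at the respective known initial state. A copy's observer, output and input can be computed from its innovations $y-C\hat x$ alone.

Let $\bar w,\bar\nu,\bar\varepsilon$ and $\bar\iota$ be the real disturbance, noise, estimation error and innovation, each divided by $1-\delta$. Then $\bar\iota$ is known, and

$$\bar w\in(1-\delta)\mathbb W,\qquad\bar\nu\in(1-\delta)\mathbb V,\qquad\bar\varepsilon\in(1-\delta)\kappa\mathbb W.$$

A copy driven by $(\bar w,\bar\nu)$ since time $0$ has error $\bar\varepsilon$ and innovation $\bar\iota$, so it can be simulated.

A newly installed copy starts with estimation error zero. We therefore lengthen each restart by holding $\theta=1$ for $L'=\lceil\kappa\ln(1/\delta)\rceil$ further steps after the installation. Let

$$q_j=(1-1/\kappa)^j,\qquad\varphi_j=\min\Big\{1,\frac{1-q_j}{1-\delta}\Big\}.$$

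Then $\varphi_0=0$, and $\varphi_j=1$ for $j\ge L'$. At the time $k$ that lies $j$ steps after the installation, assign to the working copy the noise $\varphi_j\bar\nu(k)\in\mathbb V$ and the disturbance

$$\varphi_j\bar w(k)+(\varphi_{j+1}-\varphi_j)\bar\varepsilon(k+1).$$

This disturbance lies in $\mathbb W$, because $(1-\delta)\varphi_j\le1-q_j$ and $0\le(1-\delta)\kappa(\varphi_{j+1}-\varphi_j)\le q_j$. By induction, the copy's estimation error is $\varphi_j\bar\varepsilon(k)$. Its innovation is thus the known quantity $\varphi_j\bar\iota(k)$.

Whenever $\theta<1$, the working copy is driven by $\bar w$ and has error $\bar\varepsilon$. Hence (8) and Lemma 2 still hold. The estimation errors cancel in the definition of $e$, so (6) can be computed from the three observers. The proof of Theorem 1 now applies with restarts of length $R+L'$. ∎

### F. Proofs of Theorems 4 and 5

Both examples contain a scalar linear function $s(k)$ of the plant state, a threshold $h>0$, and a held input $u_1$ subject to

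$$s(k)-\big(u_1(k)-u_1(k-1)\big)\le h,\qquad s(k-1)+\big(u_1(k)-u_1(k-1)\big)\le h. \tag{13}$$

To express such inequalities as bounds on plant states, append states that store the delayed signals and the left-hand sides. This adds only zero eigenvalues. All remaining bounds of the boxes $\mathbb X_p$ and $\mathbb U_p$ are chosen at least twice as large as any signal produced by the explicit controllers below. These controllers start at the origin.

Call $k$ an *alarm* if $s(k)>h$. We use two facts.

**(a)** An alarm at $k\ge1$ forces transmissions at $k$ and $k+1$, since $u_1$ must first rise and then fall.

**(b)** Suppose that $0\le h'\le h$ and $s(k)+s(k-1)\le2h'$ for all $k$. Then $u_1(k)=\max\{s(k)-h',0\}$ keeps both left-hand sides in (13) at or below $h'$. Indeed, at most one of $s(k)$ and $s(k-1)$ exceeds $h'$. If one does, the two left-hand sides equal $h'$ and $s(k)+s(k-1)-h'$ in some order. Otherwise they equal $s(k)$ and $s(k-1)$. For $h'=h$, this controller transmits only at alarms and one step after them.

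*Theorem 4.* Put $\mu=8/r$ and $\sigma'=\max\{\sigma,12\delta\}$. We take $c\le1/(12\mu^2)$, so that $\sigma'\le\mu^{-2}$. For a parameter $\tau_0\ge1$, let $P=\tau_0/(\mu\sigma')$, and note that $P\ge\mu$.

The plant has states $\xi_i(k)=w_i(k-1)$, with $w_i\in[0,1]$ for $i=1,2,3$, and

$$z(k+1)=\frac{Pz(k)+\xi_1(k)}{P+1}+\frac{u_2(k)}{\tau_0},$$

$$s(k)=\xi_1(k)-\mu z(k)+12\big(\xi_2(k)-\xi_2(k-1)\big).$$

The constraints are (13) with $h=12$, together with $u_2(k)+\xi_3(k)\le1$.

*Slack.* Apply $u_2=-\sigma'$. Then $-2/\mu\le z\le1$, so $s(k)+s(k-1)\le18$. Fact (b) with $h'=9$ shows that the plant has slack $\sigma'\ge\sigma$.

*Minimal rate.* Apply $u_2=0$ and (b) with $h'=12$. Then $z\in[0,1]$ and $z(k+1)\ge\frac P{P+1}z(k)$. An alarm at $k$ implies $\xi_1(k)>\mu z(k)$, and thus $z(k+1)>\frac{P+\mu}{P+1}z(k)$. After the first alarm, $z$ is positive. Since $z$ stays bounded, the upper density of alarms is at most

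$$\frac{\ln(1+1/P)}{\ln(1+\mu/P)}\le\frac2\mu .$$

Hence $r^*\le4/\mu=r/2$.

*Recovery time.* The signals of the two preceding controllers are bounded in terms of $\mu$ alone, so $\mathbb Z$ can be chosen to depend only on $\mu$. Take the gain $K$ that realizes $u_1=0$ and $u_2=-\tau_0(Pz+\xi_1)/(P+1)$. Without disturbances, $z$, $\xi$ and the inputs vanish after one step, so $A_K$ is nilpotent. For initial states in $\mathbb D$, all signals are bounded by $\tau_0$ times a constant depending on $\mu$. Hence $C_\mu\tau_0$ is a recovery time for some $C_\mu\ge1$. We take $c\le1/C_\mu$ and $\tau_0=\tau/C_\mu$.

*Forced burst.* Consider any pair that is safe for $(1-\delta)\mathbb W$. Keep $w_3=1-\delta$, which enforces $u_2(k)\le\delta$ for $k\ge1$. Put $\zeta=\mu z-2\delta/\sigma'$. Since $\mu/\tau_0=1/(\sigma'P)$, we have for $k\ge1$

$$\zeta(k+1)\le\frac{P\zeta(k)+\mu\xi_1(k)}{P+1}-\frac{\delta}{\sigma'}\Big(\frac2{P+1}-\frac1P\Big).$$

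The last bracket is positive. With $w_1=w_2=0$, it follows that $\zeta(k_0)\le0$ for every sufficiently large $k_0$. Fix such a $k_0$ and choose

$$\xi_1(k_0+2j)=\alpha_j:=\frac{3\delta}{\sigma'}\Big(1+\frac\mu P\Big)^j,\qquad\xi_2(k_0+2j)=1-\delta,$$

with $\xi_1=\xi_2=0$ at all other positive times. This does not alter $\zeta(k_0)$. The choice is admissible for

$$0\le j\le j_{\max}:=\frac P\mu\ln\frac{\sigma'}{6\delta},$$

because then $\alpha_j\le1/2\le1-\delta$. For these $j$,

$$\zeta(k_0+2j)\le\frac\mu P\sum_{i<j}\alpha_i=\alpha_j-\frac{3\delta}{\sigma'},$$

and consequently

$$s(k_0+2j)\ge\frac\delta{\sigma'}+12(1-\delta)>12.$$

By (a), at least $2j_{\max}$ consecutive steps contain a transmission. By (2),

$$b\ \ge\ 2(1-r)j_{\max}=\frac{2(1-r)\tau}{\mu^2C_\mu}\cdot\frac1{\sigma'}\ln\frac{\sigma'}{6\delta}.$$

The last factor is at least $\Lambda/18$. For $\sigma\ge12\delta$, this follows from $(t/6)^4\ge1+t$ for $t\ge12$. For $\sigma<12\delta$, it follows from $\Lambda\le1/\delta$ and $(\ln2)/12>1/18$. Taking also $c\le(1-r)/(9\mu^2C_\mu)$ proves the bound.

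If $\sigma>0$ and $\delta\le\sigma/12$, then $\sigma'=\sigma$ and the plant does not depend on $\delta$. A pair that is safe for $\mathbb W$ is safe for every $(1-\delta)\mathbb W$. As $\delta\to0$, the forced bursts become arbitrarily long, which no finite bucket of rate below one permits. ∎

*Theorem 5.* Let $\xi(k)=w(k-1)$ with $w\in[0,1]$. Impose (13) with $h=2/3$ and

$$s(k)=\xi(k)-\xi(k-1)-\xi(k-2)-\tfrac14\big(\xi(k-3)+\xi(k-6)+\xi(k-7)\big).$$

Since $s(k)+s(k-1)\le\xi(k)\le1$, the controller of (b) with $h'=h$ is safe.

An alarm at $k$ requires $\xi(k)>2/3$. It is therefore excluded by an alarm at $k-1$ or $k-2$. It is also excluded by an alarm at $k-3$ together with one at $k-6$ or $k-7$. Thus consecutive alarms are at least three steps apart, and a gap of three cannot directly follow a gap shorter than five. Any $j$ consecutive gaps then sum to at least $4j-1$. Hence any $t$ consecutive steps contain at most $t/4+1$ alarms, and at most $t/2+2$ transmissions. By (2), the bucket with $r=1/2$ and $b=2$ is respected.

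Now let $k_0\ge9$ be the first step of a window. Choose $\xi=9/10$ at the times

$$k_0,\quad k_0+3,\quad k_0+7,\quad k_0+11,\quad\dots,$$

and $\xi=0$ at all other positive times. At each listed time, $s\ge\frac9{10}\cdot\frac34>\frac23$. By (a), transmissions are forced at the offsets $0,1,3,4,7,8,11,12,\dots$ from $k_0$. For $i\ge1$, the $(i+1)$-th of these offsets is at most $2i-1$. The window of length $M$ therefore contains at least $\lfloor M/2\rfloor+1$ transmissions. ∎
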